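# A Short Proof of the Entropy Power Lower Bound for the AWGN CEO Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eswaran and Gastpar gave a lower bound on the rates in the CEO problem for a memoryless source of finite differential entropy, observed in independent Gaussian noises, under an arbitrary distortion measure. Their proof rests on the Wagner–Anantharam outer bound, Courtade's strong entropy power inequality, and the classical entropy power inequality. This note proves the same bound without any of the three. The agents are given additional Gaussian observations of the source, and the mean-squared error of one explicit estimator is integrated over their signal-to-noise ratio. No moment condition on the source is needed. With one agent, the argument also proves Courtade's inequality for white Gaussian noise and finite entropies.

**Index Terms.** CEO problem, remote source coding, entropy power, minimum mean-squared error, Fisher information.

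## I. Introduction

In the AWGN CEO problem, $M$ agents observe a common source through independent additive Gaussian noises. They describe their observations separately to a decoder, which reconstructs the source. For a Gaussian source under mean-squared error, the rate region was found by Oohama [1] and by Prabhakaran, Tse and Ramchandran [2]. Eswaran and Gastpar [3] extended the converse to all sources of finite differential entropy and all distortion measures.

The proof in [3], the only one known to us, has three layers. The outer bound of Wagner and Anantharam [4] reduces the problem to a single letter. Courtade's strong entropy power inequality [5] relates the source to the pooled observation. The classical entropy power inequality (EPI) then separates the agents. Most of the difficulty lies in [5], whose proof combines a doubling argument, weak convergence of near-optimizers, a semicontinuity analysis, the EPI, and a truncation.

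This note contributes the following:

- The lower bounds of [3] are proved under their original hypotheses, with the rate-distortion function read as right-continuous (Theorems 1 and 2; see Section II-A). The proof works directly on the code, without single-letter auxiliary variables.
- Both entropy power inequalities are replaced by one monotonicity argument (Lemma 3). Its core is that the errors of certain estimators of the source are orthogonal.
- For one agent, the same argument gives Courtade's inequality in every dimension, for white noise and finite entropies (Corollary 1).

Only the proof is claimed as new, and it draws on several earlier ideas. The decomposition of the rates is that of [1], [2]. Integrating an estimation inequality along a Gaussian perturbation goes back to Stam [6], and the version here is closest to the proof of the EPI by Verdú and Guo [7]. The particular path was suggested by the rotation in [5], with one of the two copies made Gaussian. Xu and Chen [8] use paths of that kind for other extremal inequalities. The agents' estimators come from the classical identity for the natural parameter of an exponential family [9].

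For *Gaussian* sources, estimation-theoretic converses to the CEO problem were given by Wang, Chen and Wu [10], Wang and Chen [11], Ekrem and Ulukus [12], and Xu and Wang [13]. The perturbation arguments of [11], [13] act on the same conditional entropies as ours and are its nearest relatives.

### Notation

Logarithms are to base $e$. Boldface letters are random vectors in $\mathbb R^n$, and $U_{\mathcal A}=(U_i)_{i\in\mathcal A}$. The vectors $\mathbf G,\mathbf G_0,\mathbf G_1,\dots$ are standard Gaussian, independent of each other and of all previously introduced variables. The $\mathcal N(0,sI)$ density is $\varphi_s$. Markov chains are written $A\leftrightarrow B\leftrightarrow C$. For side information $Q$, put

$$
\mathrm N(\mathbf A|Q)=\frac{e^{2h(\mathbf A|Q)/n}}{2\pi e},\qquad
\operatorname{mmse}(\mathbf A|Q)=\min_g \mathbb E\|\mathbf A-g(Q)\|^2 .
$$

The maximum entropy bound reads $\mathrm N(\mathbf A|Q)\le \operatorname{mmse}(\mathbf A|Q)/n$. The *score* of $\mathbf A$ given $Q$ is $\nabla_a\log f(a|Q)$ evaluated at $a=\mathbf A$. Its mean squared norm is the Fisher information $J(\mathbf A|Q)$.

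## II. CEO Problem Statement

### A. The CEO Problem

The source block $\mathbf X$ consists of $n$ independent copies of a real random variable $X$ with finite differential entropy. Agent $i\in\{1,\dots,M\}$ maps its observation $\mathbf Y_i$ to a message $U_i$ taking at most $e^{nR_i}$ values. The decoder computes $\hat{\mathbf X}$ from $U=(U_1,\dots,U_M)$.

Fix a distortion measure $d\ge0$. The region $\mathcal R_{CEO}(D)$ is the closure of the set of rate vectors for which some sequence of codes satisfies

$$
\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\mathbb E\,d(X_j,\hat X_j)\le D .
$$

Let $R_X(D)=\inf\{I(X;\hat X):\mathbb E\,d(X,\hat X)\le D\}$. This function is convex and non-increasing. It is therefore right-continuous, except possibly at the left endpoint of the interval on which it is finite. At that point, $R_X$ is understood as its right limit.

This convention matches the $\limsup$ in the definition of achievability, and without it even the point-to-point converse can fail. For example, let $X$ be standard Gaussian, and let $d(x,\hat x)$ be $0$ if $x\hat x>0$ and $1/(1+|\hat x|)$ otherwise. Then $D=0$ is achievable at rate zero, although $\mathbb E\,d(X,\hat X)=0$ forces $I(X;\hat X)\ge\log2$.

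### B. The AWGN CEO Problem

The observations are $Y_i=X+Z_i$. The noises $Z_i\sim\mathcal N(0,\sigma_{Z_i}^2)$ are independent of the source, across agents, and over time. For a nonempty set $\mathcal B$ of agents, define

$$
\gamma_i=\frac1{\sigma_{Z_i}^2},\qquad
\gamma_{\mathcal B}=\sum_{i\in\mathcal B}\gamma_i,\qquad
Y(\mathcal B)=\frac1{\gamma_{\mathcal B}}\sum_{i\in\mathcal B}\gamma_iY_i .
$$

Thus $Y(\mathcal B)$ is $X$ plus Gaussian noise of variance $1/\gamma_{\mathcal B}$. In [3], this variance is written $\sigma_{\mathcal B}^2/|\mathcal B|$.

## III. Gaussian Observations and Two Classical Identities

Let $\mathbf X$ be any random vector. We call $\mathbf O_s=s\mathbf X+\sqrt s\,\mathbf G$ an *observation at signal-to-noise ratio (SNR) $s$*. Given $\mathbf X=x$, its density is

$$
\varphi_s(w)\exp\left(\langle x,w\rangle-\tfrac s2\|x\|^2\right). \tag{1}
$$

The sum of observations with independent noises is an observation at the sum of their SNRs. By (1), this sum is a sufficient statistic for $\mathbf X$.

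*The I-MMSE identity* [14, Thm. 2]. If $0<a<b$ and $h(\mathbf X|Q,\mathbf O_a)$ is finite, then

$$
h(\mathbf X|Q,\mathbf O_a)-h(\mathbf X|Q,\mathbf O_b)=\frac12\int_a^b\operatorname{mmse}(\mathbf X|Q,\mathbf O_s)\,ds . \tag{2}
$$

*De Bruijn's identity* [6], [15, Thm. 14]. If $0<a<b$ and $\operatorname{mmse}(\mathbf A|Q)<\infty$, then

$$
h(\mathbf A+\sqrt b\,\mathbf G|Q)-h(\mathbf A+\sqrt a\,\mathbf G|Q)=\frac12\int_a^bJ(\mathbf A+\sqrt s\,\mathbf G|Q)\,ds . \tag{3}
$$

The score in (3) equals $-\mathbb E[\mathbf G\,|\,\mathbf A+\sqrt s\,\mathbf G,Q]/\sqrt s$, so it has mean zero given $Q$. Both integrands are at most $n/s$.

These conditional forms follow by applying the usual identities, for inputs of finite second moment, to the conditional laws and averaging. For (2), condition on $(Q,\mathbf O_a)$ and add an independent observation at SNR $b-a$. The conditional laws have finite second moments because $\mathbf X-\mathbf O_a/a$ is Gaussian. Hence (2) requires no moments of $\mathbf X$.

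We also use a known continuity property, proved in Appendix A for completeness. If $h(\mathbf X)$ and $h(\mathbf X+\mathbf G/\sqrt\gamma)$ are finite, then $h(\mathbf X|\mathbf O_s)$ is finite for all $s\ge\gamma$, and

$$
s\,\mathrm N(\mathbf X|\mathbf O_s)=\frac{\mathrm N(\mathbf X)}{\mathrm N(\mathbf X+\mathbf G/\sqrt s)}\longrightarrow1\qquad(s\to\infty). \tag{4}
$$

## IV. Main Results

### A. General Lower Bound

**Theorem 1** ([3, Thm. 1]). *Consider the AWGN CEO problem of Section II, with $h(X)$ finite and any distortion measure. If $(R_1,\dots,R_M)\in\mathcal R_{CEO}(D)$, then there are real numbers $r_1,\dots,r_M\ge0$ such that every proper subset $\mathcal A\subset\{1,\dots,M\}$ satisfies*

$$
\sum_{i\in\mathcal A}R_i\ge R_X(D)-\frac12\log\left(\gamma_{\mathcal A^c}\mathrm N(Y(\mathcal A^c))-\mathrm N(X)\sum_{i\in\mathcal A^c}\gamma_ie^{-2r_i}\right)+\sum_{i\in\mathcal A}r_i, \tag{5}
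$$

*and such that $\sum_{i=1}^MR_i\ge R_X(D)+\sum_{i=1}^Mr_i$.*

If $h(Y(\mathcal A^c))=\infty$, the constraint (5) is vacuous. The theorem is proved in Appendix B-B, by the chain rule and the following lemma.

**Lemma 3.** *Let $\mathbf X$ be a random vector in $\mathbb R^n$. For $i=1,\dots,k$, let $\mathbf Y_i=\mathbf X+\mathbf Z_i$, where the $\mathbf Z_i\sim\mathcal N(0,I/\gamma_i)$ are independent of each other and of $\mathbf X$. Let $U=(U_1,\dots,U_k)$ take finitely many values, with conditional law $\prod_iq_i(u_i|\mathbf Y_i)$ given $(\mathbf X,\mathbf Y_1,\dots,\mathbf Y_k)$. Put*

$$
\gamma=\sum_i\gamma_i,\qquad \bar{\mathbf Y}=\frac1\gamma\sum_i\gamma_i\mathbf Y_i,\qquad r_i=\frac1nI(\mathbf Y_i;U_i|\mathbf X).
$$

*If $h(\mathbf X)$ and $h(\bar{\mathbf Y})$ are finite, then*

$$
\frac1{\mathrm N(\mathbf X|\bar{\mathbf Y})}\ \ge\ \frac1{\mathrm N(\mathbf X|U)}+\sum_{i=1}^k\gamma_ie^{-2r_i}. \tag{6}
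$$

This is a block form of the extension of Oohama's lemma in [3]. It is proved in Appendix B-A from the facts of Section III.

### B. Sum-Rate Lower Bound for Equal Noise Variances

**Theorem 2** ([3, Thm. 2]). *In the setting of Theorem 1, let all noise variances equal $\sigma_Z^2$, and let $\bar Y=\frac1M\sum_iY_i$. If $\sigma_Z^2e^{2R_X(D)}<M\,\mathrm N(\bar Y)$, then every point of $\mathcal R_{CEO}(D)$ satisfies*

$$
\sum_{i=1}^MR_i\ge R_X(D)+\frac M2\log^+\frac{M\,\mathrm N(X)}{M\,\mathrm N(\bar Y)-\sigma_Z^2e^{2R_X(D)}},
$$

*where $\log^+x=\max\{0,\log x\}$.*

The deduction from Theorem 1 is the one in [3]. It is recalled in Appendix B-C.

### C. The Special Case of One Agent

Courtade's inequality, an ingredient of the earlier proof, is here a consequence.

**Corollary 1** ([5]). *Let $\mathbf Y=\mathbf X+\sigma\mathbf G$, with $\sigma>0$ and with $h(\mathbf X)$ and $h(\mathbf Y)$ finite. If $\mathbf X\leftrightarrow\mathbf Y\leftrightarrow V$, then*

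$$
\mathrm N(\mathbf Y)\,e^{-2I(\mathbf X;V)/n}\ge\mathrm N(\mathbf X)\,e^{-2I(\mathbf Y;V)/n}+\sigma^2 . \tag{7}
$$

The proof is in Appendix B-D.

## Appendix A: Proofs for Section III

For $s\ge\gamma$, the entropy $h(\mathbf X+\mathbf G/\sqrt s)$ lies between $h(\mathbf X)$ and $h(\mathbf X+\mathbf G/\sqrt\gamma)$, so it is finite. The equality in (4) is then the chain rule.

For the limit, split $\mathbf Z\sim\mathcal N(0,I/\gamma)$ into independent Gaussian parts, $\mathbf Z=\mathbf Z'_s+\mathbf G/\sqrt s$. The pair $(\mathbf Z'_s,\mathbf X+\mathbf Z)$ converges in law to $(\mathbf Z,\mathbf X+\mathbf Z)$. Mutual information is lower semicontinuous under convergence in law [16], so

$$
\begin{aligned}
h(\mathbf X+\mathbf Z)-\limsup_{s\to\infty}h(\mathbf X+\mathbf G/\sqrt s)
&=\liminf_{s\to\infty}I(\mathbf Z'_s;\mathbf X+\mathbf Z)\\
&\ge I(\mathbf Z;\mathbf X+\mathbf Z)=h(\mathbf X+\mathbf Z)-h(\mathbf X).
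\end{aligned}
$$

Hence $h(\mathbf X+\mathbf G/\sqrt s)\to h(\mathbf X)$. ∎

## Appendix B: Proofs for Section IV

### A. Proof of Lemma 3

The terms on the right of (6) are

$$
a_0=\frac1{\mathrm N(\mathbf X|U)},\qquad a_i=\gamma_ie^{-2r_i}=\mathrm N(\gamma_i\mathbf Y_i|\mathbf X,U_i)\quad(1\le i\le k).
$$

They are positive and finite because $U$ takes finitely many values. Put $\lambda_i=a_i/(a_0+\dots+a_k)$ for $0\le i\le k$.

For $t>0$, hand out fresh observations of total SNR $t$. The decoder receives the fraction $\lambda_0$ and agent $i$ the fraction $\lambda_i$, while the messages stay as they are:

$$
\mathbf W_0=\lambda_0t\,\mathbf X+\sqrt{\lambda_0t}\,\mathbf G_0,\qquad
\mathbf W_i=\gamma_i\mathbf Y_i+\lambda_it\,\mathbf X+\sqrt{\lambda_it}\,\mathbf G_i\quad(1\le i\le k).
$$

The sum $\mathbf S=\mathbf W_0+\dots+\mathbf W_k$ is an observation at SNR $\gamma+t$. It is sufficient for all the original and fresh observations together, so

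$$
\mathbf X\leftrightarrow\mathbf S\leftrightarrow(U,\mathbf W_0,\dots,\mathbf W_k). \tag{8}
$$

**Step 1: An estimator.** We claim that, for every $t>0$,

$$
\operatorname{mmse}(\mathbf X|\mathbf S)\le\lambda_0^2\operatorname{mmse}(\mathbf X|U,\mathbf W_0)+\sum_{i=1}^k\lambda_i^2J(\mathbf W_i|\mathbf X,U_i). \tag{9}
$$

By (1), the joint density of $(\mathbf W_i,U_i)$ given $\mathbf X=x$ is

$$
b_i(w,u)\,e^{\langle x,w\rangle-(\gamma_i+\lambda_it)\|x\|^2/2},\qquad
b_i(w,u)=\int q_i(u|v/\gamma_i)\,\varphi_{\gamma_i}(v)\,\varphi_{\lambda_it}(w-v)\,dv .
$$

For each message value $u$ of positive probability, $b_i(\cdot,u)$ is smooth and positive. The score of $\mathbf W_i$ given $(\mathbf X,U_i)$ is therefore

$$
\mathbf E_i=\mathbf X-\mathbf T_i,\qquad\text{where }\ \mathbf T_i=-\nabla_w\log b_i(\mathbf W_i,U_i).
$$

Since $\mathbf T_i$ depends only on $(\mathbf W_i,U_i)$, it is an estimator of $\mathbf X$. Its error is a score, so it has mean zero given $(\mathbf X,U_i)$, and $\mathbb E\|\mathbf E_i\|^2=J(\mathbf W_i|\mathbf X,U_i)$. Let $\mathbf T_0$ be the best mean-square estimator of $\mathbf X$ from $(U,\mathbf W_0)$, and let $\mathbf E_0=\mathbf X-\mathbf T_0$. All these errors are square-integrable.

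Given $\mathbf X$, the variables $\mathbf W_0,(\mathbf W_1,U_1),\dots,(\mathbf W_k,U_k)$ are independent. So, given $(\mathbf X,U)$, the errors $\mathbf E_0,\dots,\mathbf E_k$ are independent, and $\mathbf E_1,\dots,\mathbf E_k$ have mean zero. The errors are thus pairwise orthogonal, and

$$
\mathbb E\Big\|\mathbf X-\sum_{i=0}^k\lambda_i\mathbf T_i\Big\|^2
=\mathbb E\Big\|\sum_{i=0}^k\lambda_i\mathbf E_i\Big\|^2
=\sum_{i=0}^k\lambda_i^2\,\mathbb E\|\mathbf E_i\|^2 .
$$

By (8), the left side is at least $\operatorname{mmse}(\mathbf X|\mathbf S)$. This proves (9).

**Step 2: Integration.** Define

$$
\Phi(t)=\lambda_0\log\mathrm N(\mathbf X|U,\mathbf W_0)-\sum_{i=1}^k\lambda_i\log\mathrm N(\mathbf W_i|\mathbf X,U_i)-\log\mathrm N(\mathbf X|\mathbf S).
$$

Its terms satisfy

$$
\mathrm N(\mathbf X|\mathbf O_{\gamma+\lambda_0t})\le\mathrm N(\mathbf X|U,\mathbf W_0)\le\frac1{a_0},\qquad
a_i\le\mathrm N(\mathbf W_i|\mathbf X,U_i)\le\gamma_i+\lambda_it . \tag{10}
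$$

The first inequality is data processing along $\mathbf X\leftrightarrow\gamma\bar{\mathbf Y}+\mathbf W_0\leftrightarrow(U,\mathbf W_0)$. The next two hold because conditioning, on $\mathbf W_0$ and on $\mathbf G_i$ respectively, cannot increase entropy. The last is the maximum entropy bound.

By (10) and (4), every term of $\Phi$ is finite. Apply (2) to the first and last terms. Apply (3) to the middle terms, with $\mathbf A=\gamma_i\mathbf Z_i$ and $Q=(\mathbf X,U_i)$; given $Q$, the shift by $(\gamma_i+\lambda_it)\mathbf X$ changes neither entropy nor Fisher information. It follows that $\Phi$ is locally absolutely continuous on $(0,\infty)$, and that almost everywhere

$$
n\Phi'(t)=\operatorname{mmse}(\mathbf X|\mathbf S)-\lambda_0^2\operatorname{mmse}(\mathbf X|U,\mathbf W_0)-\sum_{i=1}^k\lambda_i^2J(\mathbf W_i|\mathbf X,U_i).
$$

By (9), $\Phi$ is non-increasing.

**Step 3: The endpoints.** As $t\downarrow0$, identity (2) with $a=\gamma$ gives $\mathrm N(\mathbf X|\mathbf S)\to\mathrm N(\mathbf X|\bar{\mathbf Y})$. Hence, by (10),

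$$
\Phi(0+)\le-\sum_{i=0}^k\lambda_i\log a_i-\log\mathrm N(\mathbf X|\bar{\mathbf Y}).
$$

As $t\to\infty$, (10) and (4) give

$$
\Phi(t)\ge-\lambda_0\log(\gamma+\lambda_0t)-\sum_{i=1}^k\lambda_i\log(\gamma_i+\lambda_it)+\log(\gamma+t)-o(1).
$$

The right side tends to $-\sum_{i=0}^k\lambda_i\log\lambda_i$. Since $\Phi(0+)\ge\Phi(\infty)$,

$$
\log\frac1{\mathrm N(\mathbf X|\bar{\mathbf Y})}\ge\sum_{i=0}^k\lambda_i\log\frac{a_i}{\lambda_i}=\log(a_0+\dots+a_k),
$$

which is (6). ∎

### B. Proof of Theorem 1

For each $\varepsilon>0$ there is a code, of some length $n$, with rates at most $R_i+\varepsilon$ and distortion at most $D+\varepsilon$. For this code, put

$$
r_i=\tfrac1nI(\mathbf Y_i;U_i|\mathbf X)=\tfrac1nH(U_i|\mathbf X)\in[0,R_i+\varepsilon].
$$

The source is memoryless and $R_X$ is convex and non-increasing, so

$$
I(\mathbf X;U)\ge\sum_{j=1}^nI(X_j;\hat X_j)\ge nR_X(D+\varepsilon).
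$$

The messages are independent given $\mathbf X$. Hence, for every $\mathcal A\subseteq\{1,\dots,M\}$,

$$
\begin{aligned}
n\sum_{i\in\mathcal A}(R_i+\varepsilon)&\ge H(U_{\mathcal A}|U_{\mathcal A^c})\\
&=I(\mathbf X;U)-I(\mathbf X;U_{\mathcal A^c})+H(U_{\mathcal A}|\mathbf X,U_{\mathcal A^c})\\
&\ge nR_X(D+\varepsilon)-I(\mathbf X;U_{\mathcal A^c})+n\sum_{i\in\mathcal A}r_i .
\end{aligned}\tag{11}
$$

For the full set $\mathcal A$, the term $I(\mathbf X;U_{\mathcal A^c})$ is zero. Otherwise let $\mathcal B=\mathcal A^c$, where we may assume $h(Y(\mathcal B))<\infty$. Apply Lemma 3 to the agents in $\mathcal B$ and multiply (6) by $\mathrm N(\mathbf X)=\mathrm N(X)$. By the equality in (4), the result is

$$
e^{2I(\mathbf X;U_{\mathcal B})/n}\le\gamma_{\mathcal B}\,\mathrm N(Y(\mathcal B))-\mathrm N(X)\sum_{i\in\mathcal B}\gamma_ie^{-2r_i}. \tag{12}
$$

Applied to constant messages, (12) shows that its right side is at least $1$ at $r=0$, and hence for all $r\ge0$. The logarithm in (5) is therefore well defined and continuous in $r$.

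Substituting (12) into (11) gives all the claimed inequalities, for one vector $r$, with $R_i+\varepsilon$ and $D+\varepsilon$ in place of $R_i$ and $D$. The vectors $r$ stay bounded as $\varepsilon\downarrow0$. Passing to a convergent subsequence and using the right-continuity of $R_X$ completes the proof. ∎

### C. Proof of Theorem 2

Take the numbers $r_i$ of Theorem 1, and let $\bar r=\frac1M\sum_ir_i\ge0$. Convexity of the exponential and (5) with $\mathcal A=\emptyset$ give

$$
M\,\mathrm N(X)e^{-2\bar r}\le\mathrm N(X)\sum_{i=1}^Me^{-2r_i}\le M\,\mathrm N(\bar Y)-\sigma_Z^2e^{2R_X(D)} .
$$

Solve for $\bar r$ and substitute into $\sum_iR_i\ge R_X(D)+M\bar r$. ∎

### D. Proof of Corollary 1

Let $U$ be a finite-valued function of $V$. Apply Lemma 3 with $k=1$, $\gamma=\sigma^{-2}$ and $nr_1=I(\mathbf Y;U)-I(\mathbf X;U)$. Multiplying (6) by $\sigma^2\,\mathrm N(\mathbf X|U)$ gives (7) with $U$ in place of $V$. Finally, $I(\mathbf Y;U)\le I(\mathbf Y;V)$, and $I(\mathbf X;V)$ is the supremum of $I(\mathbf X;U)$ over all such $U$. ∎
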